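# Constrained minimum spanning trees with degree bounds: an approximation scheme with additive error one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained minimum spanning tree (CMST) problem asks for a lightest spanning tree whose total length meets a budget. We study it when each vertex $v$ also has an integer degree bound $B_v$. We first give a deterministic polynomial-time approximation scheme that meets the budget exactly, has weight at most $1+\epsilon$ times the optimum, and gives every vertex degree at most $B_v+1$. For any fixed number of budgets, it attains at most the optimum weight with the same degrees, and exceeds each budget by a factor of at most $1+\epsilon$. Unless $\mathcal P=\mathcal{NP}$, neither the additive one nor the $\epsilon$ can be removed. We then extend the method to round any fractional spanning tree that obeys the degree bounds into a random tree. This tree has the same edge marginals, satisfies Chernoff bounds up to an absolute constant in the exponent, and always has degrees at most $B_v+1$. The best previous rounding with such concentration allowed degrees $B_v+2$. The constants in our bounds are very large.

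**Keywords** Constrained minimum spanning tree · Degree bounds · Iterative relaxation · Randomized rounding

## 1 Introduction

A broadcast tree is limited in two ways. Its links draw on resources shared by the whole network, such as energy or transmission time. In addition, each node can serve only a few neighbours. The first limit is a budget on a sum over all edges, and the second is a bound at every vertex. Both have been studied extensively on their own, and a network designer usually faces them together.

**Definition 1** (*Degree-bounded CMST, DB-CMST*) We are given a connected graph $G=(V,E)$ with $n$ vertices and $m$ edges, a weight function $w:E\to\mathbb Z_0^+$, length functions $l_1,\dots,l_k:E\to\mathbb Z_0^+$ with budgets $L_1,\dots,L_k$, and integers $B_v$ for $v\in V$. A spanning tree $T$ is *feasible* if $l_i(T)\le L_i$ for all $i$ and $\deg_T(v)\le B_v$ for all $v$. The aim is to find a feasible tree of minimum weight. We denote this weight by $OPT$.

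### 1.1 Related works

Without degree bounds and with $k=1$, this is the CMST problem, which Aggarwal et al. (1982) proved $\mathcal{NP}$-hard. Ravi and Goemans (1996) gave a polynomial-time approximation scheme (PTAS). Hassin and Levin (2004) gave an efficient PTAS, which Doron-Arad et al. (2026) extended to all matroids. Yao and Guo (2020) gave exact edge-replacement algorithms for lengths in $\{0,1\}$ and $\{0,1,2\}$. Their paper, which surveys degree constraints as a separate line of work, is our starting point. For fixed $k$, Grandoni et al. (2014) attained the optimum weight while exceeding each budget by a factor of at most $1+\epsilon$. None of these algorithms controls degrees.

With degree bounds and no budget, deciding feasibility already contains the Hamiltonian path problem. Fürer and Raghavachari (1994) achieved additive error one in the unweighted case. Goemans (2006) achieved the optimum weight with additive error two, and Singh and Lau (2015) reduced the error to one by iterative relaxation. Bansal et al. (2009) and Király et al. (2012) generalized that method, and our basic count of the quantities $1-x_e$ comes from their work. Zenklusen (2012) showed that it can help to modify a degree constraint during the algorithm instead of dropping it.

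Randomized rounding handles both kinds of constraint. The rounding of Chekuri et al. (2010) satisfies Chernoff bounds, but its degree error grows with $n$. The closest work is that of Bansal (2019). He showed that iterative relaxation can be given Chernoff-type concentration whenever its free directions have dimension proportional to the number of fractional variables. For spanning trees he obtained this freedom by allowing degrees $B_v+2$. To our knowledge, neither such concentration nor a PTAS for even one budget was known with degrees $B_v+1$.

### 1.2 Our results

We show that the degree constraints can be modified so that a constant fraction of the dimensions stays free, with no loss in the degree guarantee. This gives the following results. In each, every vertex has degree at most $B_v+1$, and statements about $OPT$ assume a feasible instance.

1. For one budget and fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a tree with $l_1(T)\le L_1$ and $w(T)\le(1+\epsilon)OPT$. For fixed $k$ and $\epsilon$, another finds a tree with $w(T)\le OPT$ and $l_i(T)\le(1+\epsilon)L_i$ for all $i$ (Theorem 1 and Corollary 1).
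2. Every fractional spanning tree obeying the integer degree bounds can be rounded, in expected polynomial time, with exact marginals and with Chernoff bounds up to a constant in the exponent (Theorem 2).
3. When $k\ge3$ is part of the input, a tree with $w(T)\le OPT$ and $l_i(T)\le O(\log k/\log\log k)L_i$ for all $i$ can be found in expected polynomial time (Corollary 2).

Both relaxations in the first result are necessary unless $\mathcal P=\mathcal{NP}$. Exact degree bounds would decide the Hamiltonian path problem, and $\epsilon=0$ would solve CMST.

### 1.3 Organization

Section 2 constructs the constraints that replace degree bounds. Section 3 proves the bound on the free dimensions and derives the approximation scheme. Section 4 gives the randomized rounding, and Sect. 5 concludes.

## 2 Shares and relays

Let $P$ be the spanning tree polytope of $G$. Write $\delta(S)$ for the edges with exactly one end in $S$, and $a(x)=\sum_e a(e)x_e$. For $x\in P$ put

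$$F=\{e:0<x_e<1\},\qquad z_e=1-x_e,\qquad z_v=z(\delta(v)\cap F).$$

Suppose $F\ne\emptyset$. A *block* is a component of $(V,\{e:x_e=1\})$, and $N$ is the number of blocks. Delete the edges with $x_e=0$ and contract the blocks. This leaves a connected loopless multigraph with edge set $F$, and $x(F)=N-1$.

In this multigraph, take a maximal chain $\emptyset=A_0\subset\dots\subset A_t=F$ of sets with $x(A_j)=\operatorname{rank}(A_j)$. The sets $K_j=A_j\setminus A_{j-1}$ are the *classes*. By standard uncrossing, the smallest face of $P$ containing $x$ consists of the points of $P$ that agree with $x$ outside $F$ and have the same sum as $x$ on every class. The chain can be found, and line searches in $P$ performed, in polynomial time (see Schrijver 2003; Király et al. 2012).

**Proposition 1** *Let $\rho=\sum_j(x(K_j)-1)$.*

1. *Each $x(K_j)$ is a positive integer, and the smallest face containing $x$ has dimension $d=z(F)+\rho\ge|F|/2$.*
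2. *For every block $S$ there is a class $K$ with $x(K\cap\delta(S))\ge1$. In particular, $|K\cap\delta(S)|\ge2$.*

*Proof* Each $x(K_j)$ is positive and is a difference of ranks. Hence $|K_j|\ge2$ and $d=|F|-t\ge|F|/2$. Also $|F|-t=z(F)+x(F)-t=z(F)+\rho$.

For the second claim, let $A_j$ be the first set of the chain that meets $\delta(S)$. Removing $\delta(S)$ from $A_j$ lowers its rank, so $x(A_j\cap\delta(S))\ge1$. Finally, $A_j\cap\delta(S)\subseteq K_j$. □

During our algorithms, a vertex is *plain* while it carries its original constraint $x(\delta(v))\le B_v$. It is *safe* if every tree in the smallest face containing $x$ has degree at most $B_v+1$ at $v$. The greedy algorithm tests safety. An unsafe plain vertex has at least $B_v+2$ edges in the support of $x$, so

$$z_v\ge2. \tag{1}$$

**Definition 2** (*Regular vertices and batches*) An unsafe plain vertex is *regular* if it has exactly three fractional edges. A fractional edge is *strong* if $z_e\ge10^{-3}$, and *weak* otherwise. Let $b(X)$ be the number of strong edges in $\delta(X)$. A *batch* is a set $X$ of regular vertices that minimizes $b(X)-|X|/42$ among all such sets and makes this value negative.

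A batch can be found, if one exists, by a minimum cut computation.

A regular vertex has at most $B_v-1$ edges with $x_e=1$. It therefore has degree at most $B_v+1$ in any tree in the support of $x$ that omits one of its three fractional edges. Since the vertex is unsafe, no two of these edges are parallel. By (1), at most one of them is weak.

The key idea is to divide $z_e$ between the ends of $e$. With equal halves, (1) gives each unsafe plain vertex one unit, which pays for exactly one linear equation. We will join some vertices into short paths on which the division may vary. Such a path needs slightly less than one unit per vertex, and the saving is passed to the other vertices.

Fix a batch $X$. Let $H$ be the simple graph on $X$ formed by the strong edges, and let $X_0$ be the set of vertices of $X$ that have a weak edge. Construct a family $\mathcal C$ of vertex-disjoint cycles of $H-X_0$ by repeating the following operations while possible:

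- add a cycle disjoint from the present ones;
- replace a cycle edge by a path of two or three edges whose inner vertices are on no present cycle.

Each operation covers more vertices, so this takes polynomial time. Orient each cycle. A *terminal* is a vertex in $X_0$ or on a cycle of $\mathcal C$. The nonterminals induce a forest in $H$.

**Definition 3** (*Relay*) Take a path of one, two or three edges in $H-E(\mathcal C)$ whose ends are distinct terminals and whose inner vertices are nonterminals. At each end that lies on a cycle, append the outgoing cycle edge. The result is a *relay*.

A relay is a path. Indeed, a vertex could repeat only if the two terminals were consecutive on a cycle. Simplicity of $H$ and the second operation exclude this. A relay has at most six vertices, and if it has two, both are in $X_0$.

**Lemma 1** *If $U\subseteq X$ contains no relay, then $|U|\le21\,b(U)$.*

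*Proof* Obtain $U'$ from $U$ by removing the cycle vertices whose successors are outside $U$. Each removed vertex has its own edge in $\delta(U)$ and only two other edges. Hence $|U\setminus U'|\le b(U)$ and $b':=b(U')\le2b(U)$. The set $U'$ contains no path of the kind that starts Definition 3, since its extension would lie in $U$.

It follows that each nonterminal of $U'$ is adjacent to at most one terminal of $U'$. Let $I_1$ consist of those adjacent to one, and $I_0$ of the others. Each nonterminal has three strong edges, and $I_0\cup I_1$ induces a forest. Thus

$$3|I_0|+2|I_1|-b'\le2(|I_0|+|I_1|),$$

which gives $|I_0|\le b'$.

Two adjacent vertices of $I_1$ must be adjacent to the same terminal. A terminal has at most two strong edges outside $\mathcal C$, so each vertex of $I_1$ has at most one neighbour in $I_1$. It therefore has a strong edge that goes to $I_0$ or leaves $U'$. This gives $|I_1|\le3|I_0|+b'\le4b'$.

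Finally, each terminal of $U'$ has a strong edge outside $\mathcal C$, and that edge goes to $I_1$ or leaves $U'$. So $U'$ has at most $|I_1|+b'\le5b'$ terminals. Altogether $|U'|\le10b'\le20b(U)$. □

Choose a maximal family of vertex-disjoint relays. From now on, "relay" means a member of this family. The other vertices of $X$ are *singles*. Put

$$\eta=10^{-5},\qquad\gamma=10^{-10}.$$

For a relay $Q$, let $r_Q=1/5$ if it has two vertices, and $r_Q=\eta$ otherwise. Define $f_v=r_Q/2$ at its ends and $f_v=1/10$ at its inner vertices. In every case, the neighbour of an end on its relay has $f_v=1/10$.

Each $v\in X$ receives a *share* $y_{v,e}$ of each of its three fractional edges. If $e$ is not an edge of a relay path, then $y_{v,e}=\alpha_{v,e}z_e$ for a fixed *rate* $\alpha_{v,e}$. On a relay edge $e=uv$, the shares are variables subject to

$$y_{u,e}+y_{v,e}=z_e,\qquad y_{u,e}\ge f_uz_e,\qquad y_{v,e}\ge f_vz_e. \tag{2}$$

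To *convert* the batch is to add (2) and replace the degree constraint of each $v\in X$ by

$$\sum_e y_{v,e}\ \ge\ \begin{cases}1-r_Q/200&\text{if $v$ is on the relay $Q$},\\ 1+\gamma&\text{if $v$ is a single}.\end{cases} \tag{3}$$

The three edges of $v$, the rates and the relays stay fixed afterwards.

**Lemma 2** *In polynomial time we can choose rates, and shares on relay edges, such that (2) and (3) hold at the current point and:*

1. *every rate is a multiple of $\gamma/10$ in $[0,0.55]$;*
2. *the two rates of a non-relay edge inside $X$ sum to at most $1$, and the rate on an edge leaving $X$ is at most $1/2$;*
3. *the two rates at an end of a relay $Q$ sum to at most $1-r_Q$.*

*Proof* Start with $y_{v,e}=z_e/2$. By (1), each vertex has total share at least $1$. We make three changes.

First, on every cycle edge move $\eta$ from the share of its tail to that of its head. No vertex's total changes.

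Second, we supply the singles. Let $U$ be a set of singles, and let $h$ be the number of edges of $H$ between $U$ and $X\setminus U$. Then $b(X\setminus U)=b(X)-b(U)+2h$. Since $X$ is a batch, $b(U)\le2h+|U|/42$. By maximality of the relay family, Lemma 1 applies to $U$ and gives $b(U)\ge|U|/21$. Hence $h\ge|U|/84$.

By the max-flow min-cut theorem, there is therefore a flow in $H$ from the relay vertices that delivers $2\gamma$ to every single and carries at most $168\gamma$ on each edge. We may assume that no flow enters a relay vertex. On each edge, move the amount of its flow from the sender's share to the receiver's share.

Third, at each end of a relay $Q$ that lies in $X_0$, reduce the share of its weak edge $e$ by $r_Qz_e$.

On non-relay edges, let $\alpha_{v,e}$ be $y_{v,e}/z_e$ rounded down to a multiple of $\gamma/10$. This costs each vertex less than $\gamma$.

On a strong edge, $y_{v,e}/z_e$ has moved from $1/2$ by less than $0.05$. On a weak edge it lies in $[0.3,0.5]$. This gives (2) and Claim 1, and Claim 2 is clear from the construction.

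For Claim 3, consider an end of a relay. If it lies in $X_0$, it has rate $1/2-r_Q$ on its weak edge and at most $1/2$ on its other non-relay edge. Otherwise its relay edge is its incoming cycle edge, and $r_Q=\eta$. It then has rate at most $1/2-\eta$ on its outgoing cycle edge and at most $1/2$ on its third edge.

Finally, a single gains more than $\gamma$. A vertex of $Q$ loses at most $336\gamma+r_Q/1000+\gamma\le r_Q/200$. This proves (3). □

A converted vertex is *open* until one of its three edges reaches $x_e=0$. At that moment it is safe, and we *release* it by deleting its constraint (3). Its shares remain defined, and (2) stays in force. The next lemma shows that a relay has a surplus at every later point.

**Lemma 3** *Let $Q$ be a relay with $a\ge1$ open vertices. Suppose that $(x,y)$ satisfies (2) on $Q$ and (3) at its open vertices. Let $Y_Q$ be the total share that the vertices of $Q$, open or released, hold on currently fractional edges. There is a system of at most $\min\{a,\,Y_Q-\gamma a\}$ homogeneous linear equations with the following property. For each solution $u\in\mathbb R^F$ there is a $\dot y$ such that $(x,y)+\theta(u,\dot y)$ satisfies these constraints for all sufficiently small $|\theta|$.*

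*Proof* On fractional edges, let the shares change so that each ratio $y_{v,e}/z_e$ stays constant. This preserves (2). Keeping the total share of each open vertex constant gives $a$ equations in $u$. Write $r=r_Q$ and consider two cases.

1. *Some relay edge $e$ at an open vertex satisfies both inequalities of (2) strictly.*

   We may also transfer a small amount between the two shares of $e$, in either direction. If both ends are open, their equations can be replaced by their sum. If only one is open, its equation can be omitted. So $a-1$ equations suffice. As $a\le6$, we have $Y_Q\ge a-6r/200\ge a-1+\gamma a$.

2. *On each relay edge at an open vertex, at most one share exceeds its lower bound in (2).*

   Take a maximal subpath of open vertices. It has more vertices than edges. So one of its vertices, $v$, has share exactly $f_vz_e$ on all its edges $e$ in the subpath. Let $\tau$ be the sum of $z_e$ over the relay edges joining $v$ to released vertices. Since $v$ is open, every edge with a positive contribution to $\tau$ is fractional.

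   If $v$ is an inner vertex of $Q$, then (3) gives $1-r/200\le0.55+0.2+\tau$, so $\tau\ge1/5$. By (2), the released vertices hold at least $(r/2)\tau\ge r/10$.

   If $v$ is an end of $Q$, its non-relay edges give it at most $1-r$. Its relay edge cannot lie in the subpath, since its total would then be at most $1-r/2$, contrary to (3). Hence its neighbour is released and $\tau\ge r-r/200\ge r/2$. That neighbour holds at least $\tau/10\ge r/20$.

   Either way, $Y_Q\ge a(1-r/200)+r/20\ge a+r/50\ge a+\gamma a$. □

## 3 An approximation scheme for a fixed number of budgets

In this section we round a fractional solution with a length error proportional to $k$ times the largest length of a fractional edge. Guessing the long edges then gives the approximation scheme.

### 3.1 A naive algorithm

A natural attempt is to run iterative relaxation while keeping the $k$ lengths fixed. If there are $p$ unsafe plain vertices, at least $d-p-k$ dimensions are available for moving $x$. However, (1) and Proposition 1 give only $d\ge z(F)\ge p$, which leaves nothing for the budgets. Allowing degrees $B_v+2$ replaces (1) by $z_v\ge3$ and gives $d-p\ge d/3$. We need a bound of this kind without the extra unit of degree.

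### 3.2 Our algorithm

We maintain a point $(x,y)$ in a polytope $\Pi$. The polytope is defined by $x\in P$, the degree constraints of plain vertices, (2) on all relay edges, and (3) at open vertices. Initially all vertices are plain.

Consider the linear space parallel to the smallest face of $\Pi$ containing $(x,y)$, and let $D$ be its projection onto the $x$-coordinates. Vectors of $D$ vanish outside $F$. To *move along* $u\in D$ is to move $(x,y)$ along a vector of that linear space which projects to $u$.

**Algorithm 1** Update

1. Release every safe plain vertex by deleting its degree constraint.
2. Release every open vertex one of whose three edges has $x_e=0$.
3. **While** there is a batch **do** convert it using Lemma 2.

**Algorithm 2** Deterministic rounding

**Input:** A point $x\in P$ obeying the degree bounds, and $w,l_1,\dots,l_k$.
**Output:** A spanning tree.

1. **While** $F\ne\emptyset$ **do**
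2. &emsp;Run Update and compute $D$.
3. &emsp;**If** $\dim D>k$, choose $u\in D\setminus\{0\}$ with $l_i(u)=0$ for all $i$; **else** choose any $u\in D\setminus\{0\}$.
4. &emsp;Choose the sign of $u$ so that $w(u)\le0$, and move along $u$ as far as $\Pi$ allows.
5. **Return** $T=\{e:x_e=1\}$.

Throughout, $\kappa=10^{17}$.

**Theorem 1** *Let $x^0\in P$ be rational with $x^0(\delta(v))\le B_v$ for integers $B_v$, and let $F^0$ be its set of fractional edges. In polynomial time, Algorithm 2 returns a spanning tree $T$ with $\deg_T(v)\le B_v+1$ for all $v$, with $w(T)\le w(x^0)$, and with*

$$|l_i(T)-l_i(x^0)|\le\kappa k\max_{e\in F^0}l_i(e)\qquad(i=1,\dots,k),$$

*where an empty maximum is zero.*

**Corollary 1** *Fix $k$ and $\epsilon\in(0,1]$. For a feasible instance of DB-CMST, we can find in polynomial time a tree with degrees at most $B_v+1$, with $w(T)\le OPT$, and with $l_i(T)\le(1+\epsilon)L_i$ for all $i$. If $k=1$, we can instead obtain $l_1(T)\le L_1$ and $w(T)\le(1+\epsilon)OPT$, with the same degree guarantee.*

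### 3.3 Proof of Theorem 1

The main step is the following lemma. Its proof shows that if few dimensions are free, then most constrained vertices are regular, so that another batch exists.

**Lemma 4** *After Update, if $F\ne\emptyset$ then $\dim D\ge|F|/\kappa$.*

*Proof* Let there be $p$ plain vertices, all of which are now unsafe, and $a$ open vertices. Start with the $d$-dimensional space parallel to the smallest face of $P$ containing $x$. Impose $u(\delta(v))=0$ at each plain vertex, one equation fixing the total share of each open single, and the equations of Lemma 3 for each relay with an open vertex. Every solution lies in $D$.

Let $g$ be the number of equations from singles and relays, and put $s=d-p-g$. Then $\dim D\ge s$. We bound $|F|$ in terms of $s$ in three steps.

*Step 1: Counting shares.* Let $Y$ be the total share of converted vertices on fractional edges. By (3) and Lemma 3, $g\le a$ and $g\le Y-\gamma a$. Give each plain vertex half of $z_e$ on each of its fractional edges. By (2) and Claim 2 of Lemma 2, the two ends of an edge $e$ then hold at most $z_e$ together. So $z(F)\ge Y+\sum_{v\text{ plain}}z_v/2$, and Proposition 1 gives

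$$s\ \ge\ \rho+\sum_{v\text{ plain}}\Big(\frac{z_v}{2}-1\Big)+\gamma a. \tag{4}$$

All terms on the right are nonnegative. In particular $a\le s/\gamma$, and

$$z(F)-p\ \le\ d-p\ \le\ s+a\ \le\ 2s/\gamma. \tag{5}$$

*Step 2: Counting plain vertices that are not regular.* By (1), a plain vertex has at least three fractional edges. Let $q$ be the number of plain vertices with at least four. For a block $S$, let $p_S$ and $q_S$ be the corresponding numbers within $S$, and put

$$\sigma_S=|\delta(S)\cap F|-2-2p_S.$$

Since $|F|=z(F)+N-1$,

$$\sum_S\sigma_S=2|F|-2N-2p=2(z(F)-p)-2. \tag{6}$$

Call $S$ *special* if $p_S=1$ and all fractional edges of $S$ meet its plain vertex. We claim that $\sigma_S\ge q_S$ for nonspecial blocks, and $\sigma_S\ge q_S-1$ for special ones.

For $p_S=0$, this follows from Claim 2 of Proposition 1. Otherwise, the plain vertices contribute at least $3p_S+q_S$ edges, so $\sigma_S\ge p_S-2+q_S$. This settles special blocks and the case $p_S\ge2$. A nonspecial block with $p_S=1$ has at least one further edge, which settles the last case.

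To count special blocks, assign to each of them a class $K$ with $x(K\cap\delta(S))\ge1$. A class with $x(K)\ge2$ is assigned to at most $2x(K)\le4(x(K)-1)$ blocks. Such classes account for at most $4\rho$ special blocks.

Suppose instead that $x(K)=1$. The plain vertex $v$ of $S$ meets at least two edges of $K$, and every tree of the face contains exactly one edge of $K$. So every such tree omits a support edge at $v$. As $v$ is unsafe, it has at least $B_v+3$ support edges, and hence $z_v\ge3$. It contributes at least $1/2$ to the sum in (4).

Thus (4) bounds the number of special blocks by $4s$. With (5) and (6), this gives

$$q\le2(z(F)-p)+4s\le5s/\gamma. \tag{7}$$

*Step 3: Using the absence of a batch.* Let $X$ be the set of all regular vertices, so $|X|=p-q$. By (1), (5) and (7),

$$\sum_{v\notin X}z_v\le2z(F)-2|X|\le14s/\gamma.$$

Hence $b(X)\le14000s/\gamma$. As there is no batch, $|X|\le42\,b(X)\le588000s/\gamma$. Finally,

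$$|F|/2\le d\le|X|+q+2s/\gamma\le588007s/\gamma,$$

so $|F|\le\kappa s$. □

*Proof of Theorem 1* By Lemma 4, the vector in Line 3 always exists. Every move lowers the dimension of the smallest face of $\Pi$ containing the current point. The polytope has $O(m+n)$ variables and changes at most $2n$ times, since each vertex is converted at most once and released at most once. So there are $O(n(m+n))$ moves.

By Lemma 2, all coefficients in the constraints of $\Pi$ have bounded encoding length. Thus each direction can be chosen with size polynomial in the input, independently of the current point. A step length is determined by one constraint. Each move or conversion therefore multiplies a common denominator of the point by an integer of polynomial size, and the running time is polynomial.

Each move stays in the smallest face of $P$ containing $x$, so safe vertices remain safe. Consider the final, integral point. Plain vertices satisfy their degree bounds, and released vertices are safe. A converted vertex not yet released has a positive share by (3), so one of its three edges has $x_e=0$. Hence all degrees are at most $B_v+1$.

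The weight never increases. The lengths do not change before the first time that $\dim D\le k$. At that time $|F|\le\kappa k$ by Lemma 4, and only these coordinates can change afterwards, each by less than one. This proves the length bound. □

*Proof of Corollary 1* We guess long edges as in Ravi and Goemans (1996) and Grandoni et al. (2014). Call $e$ *long* if $l_i(e)>\epsilon L_i/(\kappa k)$ for some $i$. A feasible tree has at most $\kappa k^2/\epsilon$ long edges.

For each set $A$ of at most this many long edges, minimize $w(x)$ over $x\in P$ subject to the budgets and degree bounds, with $x_e=1$ on $A$ and $x_e=0$ on the other long edges. Round each solution found, and return the lightest tree. Every rounded tree has $l_i(T)\le(1+\epsilon)L_i$. When $A$ is the set of long edges of an optimal tree, the weight is at most $OPT$.

For the second statement, exchange the roles of $w$ and $l_1$. Use accuracy $\epsilon/3$ and a weight budget $W$. Try $W=0$ and the powers of $1+\epsilon/3$ from $1$ up to the first that is at least $w(E)$. Some choice satisfies $OPT\le W\le(1+\epsilon/3)OPT$. It yields a tree with $l_1(T)\le L_1$ and $w(T)\le(1+\epsilon/3)^2OPT\le(1+\epsilon)OPT$. Return the lightest tree found that meets the length budget. □

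## 4 Extension to arbitrarily many budgets

Lemma 4 leaves enough freedom to control every linear function at once, with high probability. The idea of turning such freedom into concentration is due to Bansal (2019). We give a complete proof in our setting.

### 4.1 Randomized rounding

We need directions whose coordinates are nearly uncorrelated. Their existence was shown by Bansal and Garg (2017). The proof below uses a scaling in the manner of Forster (2002), which keeps all numbers rational.

**Lemma 5** *Let $D'\subseteq\mathbb R^F$ be a rational subspace with $\dim D'\ge|F|/(2\kappa)>0$. In polynomial time we can find nonzero vectors $u_1,\dots,u_h\in D'$, with $1\le h\le|F|$, such that*

$$\sum_j\Big(\sum_ec_eu_{j,e}\Big)^2\le8\kappa\sum_j\sum_ec_e^2u_{j,e}^2\qquad\text{for all }c\in\mathbb R^F. \tag{8}$$

**Algorithm 3** Randomized rounding

**Input:** A point $x\in P$ obeying the degree bounds.
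**Output:** A random spanning tree.

1. **While** $F\ne\emptyset$ **do**
2. &emsp;Run Update, and apply Lemma 5 to $D$.
3. &emsp;Find the largest $\theta$ such that all $2h$ moves $\pm\theta u_j$ stay in $\Pi$ and satisfy $\|\theta u_j\|_1\le1/m$.
4. &emsp;Make one of these moves, chosen uniformly at random.
5. **Return** $T=\{e:x_e=1\}$.

**Theorem 2** *Let $x^0$ be as in Theorem 1, and let $C=64\kappa$. In expected polynomial time, Algorithm 3 returns a spanning tree $T$ that always has degrees at most $B_v+1$ and satisfies $\Pr[e\in T]=x^0_e$ for all $e$. Moreover, for every $a\in[0,1]^E$,*

$$\Pr[a(T)\ge(1+\lambda)\mu]\le\Big(\frac{e^\lambda}{(1+\lambda)^{1+\lambda}}\Big)^{\mu/C}\qquad(\lambda>0,\ \mu\ge\max\{1,a(x^0)\}),$$

$$\Pr[a(T)\le(1-\lambda)a(x^0)]\le\exp\Big(-\frac{\lambda^2a(x^0)}{2C}\Big)\qquad(0<\lambda\le1/2).$$

**Corollary 2** *For a feasible instance of DB-CMST with $k\ge3$ budgets, we can find in expected polynomial time a tree with degrees at most $B_v+1$, with $w(T)\le OPT$, and with $l_i(T)\le O(\log k/\log\log k)L_i$ for all $i$. If $0<\epsilon\le1$ and $l_i(e)\le\epsilon^2L_i/(24C\ln k)$ for all $i$ and $e$, the last bound improves to $(1+\epsilon)L_i$.*

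### 4.2 Proof of Theorem 2

*Proof of Lemma 5* Put $K=2\kappa$. Let $M$ be an integer matrix whose columns form a basis of $D'$. Edmonds' (1965) matroid partition algorithm either partitions the rows into $K$ independent sets or finds a set $A$ of rows with $|A|>K\operatorname{rank}(A)$.

In the second case, impose $u_e=0$ on $A$ and delete these coordinates. Since

$$|F\setminus A|<K(\dim D'-\operatorname{rank}(A)),$$

the remaining subspace is nonzero and still satisfies the hypothesis. By repeating this step, we may assume that the partition exists.

Start with the diagonal matrix $\Lambda=I$. Let $R$ be the orthogonal projection onto the column space of $\Lambda M$. While some $R_{ee}<1/(4K)$, double $\Lambda_{ee}$ and recompute $R$. Each doubling multiplies $\det(M^{\mathsf T}\Lambda^2M)$ by $1+3R_{ee}\le e^{3/(4K)}$.

After $t$ doublings, one of the $K$ independent sets has received at least $t/K$ of them. Extend it to a basis of the rows. The Cauchy–Binet formula then shows that the determinant is at least $4^{t/K}$. Comparing the two bounds gives $t\le2K\ln\det(M^{\mathsf T}M)$, so the process stops in polynomial time.

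Let the vectors $u_j$ be the columns of $\Lambda^{-1}R$. They are nonzero and lie in $D'$, and $\sum_ju_ju_j^{\mathsf T}=\Lambda^{-1}R\Lambda^{-1}$. The left side of (8) is therefore at most $\sum_ec_e^2/\Lambda_{ee}^2$. Also

$$\sum_ju_{j,e}^2=R_{ee}/\Lambda_{ee}^2\ge1/(4K\Lambda_{ee}^2).$$

Together these give (8). □

*Proof of Theorem 2* Lemma 4 allows us to apply Lemma 5 in each iteration. The degree guarantee follows as in Theorem 1.

We next bound the running time. The point $x$ is a martingale, so the conditional expected change of $\|x\|_2^2$ is never negative. If $\theta$ is determined by the bound $1/m$, that change is at least $m^{-4}$. As $\|x\|_2^2\le m$, the expected number of such iterations is at most $m^5$.

In any other iteration, the dimension of the smallest face of $\Pi$ falls with probability at least $1/(2m)$. It can fall only $O(n(m+n))$ times. These bounds hold from every state, so the number of iterations has a polynomial mean and geometric tails. Encoding lengths grow by a polynomial amount per iteration, as before. The expected running time is therefore polynomial. Optional stopping for the bounded martingale $x$ gives $\Pr[e\in T]=x^0_e$.

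For concentration, fix $\lambda\in[-1/2,m]$ and define

$$\Phi(x)=\sum_e\ln(1+\lambda a_ex_e),\qquad c_e=\frac{\lambda a_e}{1+\lambda a_ex_e}.$$

Then $|c_e|\le m$. For a move $\Delta$, put $\xi=\sum_ec_e\Delta_e$ and $\psi=\sum_ec_e^2\Delta_e^2$. Since $\|\Delta\|_1\le1/m$, we have $\sum_e|c_e\Delta_e|\le1$. In particular, $|\xi|\le1$ and $\psi\le1$. The inequality $\ln(1+s)\le s-s^2/4$ on $(-1,1]$ gives

$$\Phi(x+\Delta)-\Phi(x)\le\xi-\psi/4.$$

The moves $\Delta$ and $-\Delta$ are equally likely, and (8) gives $\mathbb E\xi^2\le8\kappa\,\mathbb E\psi$. Thus, conditionally on the current state,

$$\mathbb E\,e^{(\Phi(x+\Delta)-\Phi(x))/C}\le\mathbb E\big[\cosh(\xi/C)\,e^{-\psi/(4C)}\big]\le1+\frac{\mathbb E\xi^2}{C^2}-\frac{\mathbb E\psi}{8C}\le1.$$

So $e^{\Phi(x)/C}$ is a bounded supermartingale. By concavity of the logarithm, $a(x)\ln(1+\lambda)\le\Phi(x)\le\lambda a(x)$. Hence the point $x'$ at any stopping time satisfies

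$$\mathbb E\,(1+\lambda)^{a(x')/C}\le e^{\lambda a(x^0)/C}. \tag{9}$$

Markov's inequality gives the upper tail for $\lambda\le m$. For $\lambda>m$ the event is empty, because $a(T)\le m$ and $\mu\ge1$. For the lower tail, apply (9) with $-\lambda$ and use $e^{-\lambda}/(1-\lambda)^{1-\lambda}\le e^{-\lambda^2/2}$. □

*Proof of Corollary 2* Delete every edge with $l_i(e)>L_i$ for some $i$. Zero budgets may then be ignored. Let $x^0$ minimize $w$ over $P$ subject to the budgets and degree bounds.

Run Algorithm 3 with $D'=\{u\in D:w(u)=0\}$ in place of $D$, as long as $\dim D\ge2$. This is allowed because $\dim D'\ge\frac12\dim D\ge|F|/(2\kappa)$. The point $x'$ at which we stop satisfies (9) and $w(x')=w(x^0)$. By Lemma 4, it has at most $\kappa$ fractional edges.

Continue from the current state with Algorithm 2, imposing no length equations. The resulting tree has degrees at most $B_v+1$ and weight at most $OPT$. It also satisfies $a(T)\le a(x')+\kappa$ for every $a\in[0,1]^E$.

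For the first bound, use $a=l_i/L_i$ and $\mu=1$. A sufficiently large $\lambda=O(\log k/\log\log k)$ makes the upper tail for $a(x')$ at most $k^{-2}$.

For the second bound, use $\mu=24C\ln k/\epsilon^2$, $a=\mu l_i/L_i$ and $\lambda=\epsilon/2$. The tail is at most $e^{-\lambda^2\mu/(3C)}=k^{-2}$, and $\kappa\le\epsilon\mu/2$.

In both cases, all $k$ length bounds hold with probability at least $2/3$. We repeat until they do. □

## 5 Conclusion

We have shown that the additive degree error of one for minimum spanning trees is compatible with an approximation scheme for any fixed number of budgets, and with Chernoff-type concentration. Both results follow from Lemma 4: after degree constraints are replaced by constraints on shares, a constant fraction of the dimensions remains free throughout the rounding.

We have not optimized the constants, and the proved bounds are not of practical size. For one budget and lengths in $\{0,\dots,\Delta\}$, Theorem 1 gives weight at most $OPT$, degrees at most $B_v+1$ and length at most $L_1+O(\Delta)$. We do not know whether this last error can be removed for fixed $\Delta$, as Yao and Guo (2020) do for $\Delta\le2$ in the absence of degree bounds.
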